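# Least-Effort Recovery from Fast Tumbles: When the Axis–Angle Maneuver Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the least control effort $\int|\tau|^2dt$ with which a fully actuated rigid body can be brought from a tumble to rest at a prescribed attitude in a prescribed time. First, we consider tumbles whose angular velocity is parallel to the attitude-error Euler axis. For every inertia matrix, we prove that a fixed-axis maneuver is globally optimal for all initial angles and all sufficiently large spin rates if and only if the axis is a principal axis of largest or smallest moment. The optimal maneuver, including its direction and number of turns, is then explicit. About the intermediate axis, tennis-racket flips beat it for an interval of initial angles. Next, we consider arbitrary tumbles. With the initial attitude and momentum direction fixed, the effort in excess of pure braking either stays bounded or grows as the $3/2$ power of the momentum, and an explicit geometric condition decides which. A corresponding dichotomy holds for the minimum time under a Euclidean torque bound. However, the fixed-axis maneuver can fail to be time-optimal even for a spherical body.

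## I. Introduction

Many attitude controllers remove an orientation error by turning the body about the attitude-error Euler axis. When the body is already spinning, the shorter way around that axis need not be the cheaper one. Direction rules that use the angular velocity have therefore been derived from simulation data [3], Lyapunov functions [4], and model-based prediction [2]. Gonçalves, Bena, and Pérez-Arancibia [1] combine the predictive rule with a general class of axis–angle laws, and compare controllers by their effort and stabilization time in high-speed tumble recovery. In their simulations, the initial angular velocity is parallel to the Euler axis. We call such tumbles *coaxial*.

Comparisons of this kind do not reveal how well any controller could do, or whether turning about the Euler axis is the right motion at all. Optimal control theory gives partial answers. Optimal braking with free final attitude is classical [5]. With prescribed final attitude, a rotation about a principal axis whose angle is cubic in time satisfies the necessary conditions for least effort [6]; see also [7], [8] for acceleration costs. For rest-to-rest motions of a spherical body, the Euler-axis rotation is generally not time-optimal under per-axis torque bounds [9], but it is under a Euclidean bound [10]. General bodies are usually treated numerically [6], [11], or by retiming torque-free motions [12]. Necessary conditions cannot settle the problem for a fast tumble, which makes many revolutions and passes many conjugate points of the free motion.

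In this letter, we compare against all admissible motions, for every inertia matrix. Theorem 1 determines the axes about which fixed-axis recovery has least effort for all sufficiently fast coaxial tumbles. For several axes of axisymmetric bodies, it gives the optimum at every positive spin rate. Theorem 2 gives, for every initial attitude and momentum direction, the growth order of the extra effort needed to correct the attitude. Theorem 3 treats the minimum time. To our knowledge, the classification, the two dichotomies, and the counterexample to time optimality are new.

The main tool is an estimate that controls the direction of the momentum in the body from both ends of the maneuver. Changing this direction early is expensive because the momentum is large. Changing it late is expensive because little time remains.

***Notation—***

1. $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the norm of $L^2(0,1)$. The space $H^1_0$ consists of the scalar or vector functions on $[0,1]$ that have an $L^2$ derivative and vanish at both ends.
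2. $\mathrm{Rot}(u,\theta)$ is the rotation by $\theta$ about the unit vector $u$, and $[\omega]_\times x=\omega\times x$.
3. $C$ denotes positive constants that may change from line to line and never depend on the spin rate.

## II. Background

We take the desired attitude as the inertial frame. The attitude $R\in SO(3)$ and the body angular velocity $\omega$ satisfy
$$\dot R=R[\omega]_\times,\qquad J\dot\omega=\tau-\omega\times J\omega, \tag{1}$$
where $J$ is symmetric and positive definite. Let $A=J^{-1}$, with eigenvalues $a_1\ge a_2\ge a_3>0$ and right-handed orthonormal eigenvectors $c_1,c_2,c_3$. The momentum is $p=J\omega$ in body coordinates and $h=Rp$ in inertial coordinates, so
$$\dot p=p\times Ap+\tau,\qquad \dot h=R\tau. \tag{2}$$

A *tumble* is an initial state $R(0)=R_0$, $h(0)=\rho e$, with $\rho>0$ and $|e|=1$. We write $n=R_0^Te$. Thus, the initial momentum direction has body coordinates $n$ at the initial attitude and $e$ at the desired attitude. A *recovery* of duration $T$ is a solution of (1) with $\tau\in L^2$, $R(T)=I$, and $\omega(T)=0$. Its effort is
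$$\Lambda=\int_0^T|\tau|^2dt,$$
and $\Lambda^\star$ is the infimum over all recoveries of that duration.

Rescaling time gives $\Lambda^\star(\rho,T)=T^{-3}\Lambda^\star(\rho T,1)$, with torques scaled by $T^{-2}$. **In all derivations concerning effort, we take $T=1$ and write $s=1-t$.** Then $d=h-\rho se$ belongs to $H_0^1$, and (2) gives
$$\Lambda=\rho^2+X,\qquad X=\|\dot d\|^2. \tag{3}$$
The first term is the least braking effort [5], so $X$ is the price of arriving at the correct attitude.

For $\rho\ge4$, we can brake with constant inertial torque during $1-\rho^{-1/2}$, with effort at most $\rho^2+2\rho^{3/2}$. A rest-to-rest rotation through an angle at most $\pi$ in the remaining time needs torque at most $C\rho$. Hence
$$\Lambda^\star\le\rho^2+C\rho^{3/2}, \tag{4}$$
where $C$ depends only on $J$.

For $F\in H_0^1$, the Cauchy–Schwarz inequality gives
$$|F(t)|\le\sqrt s\,\|\dot F\|,\qquad \int_0^1|F|\,dt=\int_0^1\left(\tfrac12-t\right)\frac{d|F|}{dt}\,dt\le\frac{\|\dot F\|}{\sqrt{12}}. \tag{5}$$
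Equality in the second inequality holds exactly when $F=t(1-t)k$ with $k$ constant.

An *invariant* is a 1-Lipschitz function $f:\mathbb R^3\to\mathbb R$ that is constant along the solutions of $\dot x=x\times Ax$. If $J$ is not a multiple of $I$, a *polhode* is a connected component of a level set $\{|x|=1,\ x^TAx=\lambda\}$. If $J$ is a multiple of $I$, each unit vector is its own polhode. There are four types [13]:

- a single point, which is a principal direction;
- a closed curve around $\pm c_1$ or $\pm c_3$, when $\lambda$ is not an eigenvalue of $A$;
- the equator of an axisymmetric body, when $\lambda=a_2$ is a double eigenvalue;
- the *separatrix*, when $a_1>\lambda=a_2>a_3$.

## III. Least-Effort Tumble Recovery

### A. Fixed-Axis Maneuvers

A coaxial tumble about the unit vector $u$ has $R_0=\mathrm{Rot}(u,\theta_0)$ and $\omega(0)=wu$, with $w>0$. A recovery is *fixed-axis* if $R(t)=\mathrm{Rot}(u,\theta(t))$. Uniform braking would stop at the angle $\theta_0+wT/2$. We define the signed miss by
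$$\Delta\in[-\pi,\pi],\qquad \Delta\equiv\theta_0+\tfrac12wT\pmod{2\pi}, \tag{6}$$
where both values $\pm\pi$ are allowed in a tie.

Suppose that $Ju=J_uu$. Then $\tau=J_u\ddot\theta\,u$ along a fixed-axis recovery. Applying (5) to $\dot\theta-ws$ shows that the best fixed-axis recoveries are exactly
$$\theta(t)=\theta_0+w\left(t-\frac{t^2}{2T}\right)-\Delta\left(\frac{3t^2}{T^2}-\frac{2t^3}{T^3}\right), \tag{7}$$
with effort
$$\Lambda_{\rm ax}=J_u^2\left(\frac{w^2}{T}+\frac{12\Delta^2}{T^3}\right). \tag{8}$$

### B. Momentum Estimates and Nearly Free Motions

The first lemma supplies our lower bounds at high spin.

**Lemma 1.** *Let $\rho\ge1$ and consider a recovery with $h=\eta e+b$, where $\eta-\rho s$ and $b$ belong to $H_0^1$ and $\|\dot\eta+\rho\|\le\frac12\rho^{3/4}$. Set $P=\|\dot b\|^2$ and $g=R^Te$. Then every invariant $f$ satisfies*
$$|f(g)-f(e)|\le a_1\sqrt P\,s^{3/2}\qquad\text{for }0\le s\le1, \tag{9}$$
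$$|f(g)-f(n)|\le\frac{14\sqrt P}{\rho\sqrt s}\qquad\text{for }\rho^{-1/2}\le s\le1. \tag{10}$$
*Moreover, $\frac12\rho s\le\eta\le\frac32\rho s$ in the range of (10), and $|\eta|\le\frac32\rho^{1/2}$ elsewhere.*

*Proof.* The bounds on $\eta$ and the bound $|b|\le\sqrt{Ps}$ follow from (5).

Suppose that an absolutely continuous curve satisfies $\dot x=\eta\,x\times Ax+r$. The first term is tangent to a flow that preserves $f$, so $|\frac{d}{dt}f(x)|\le|r|$ almost everywhere. Now
$$\dot g=g\times\omega=\eta\,g\times Ag+g\times AR^Tb,\qquad g(1)=e,$$
and integration backward from $t=1$ gives (9).

For $s\ge\rho^{-1/2}$, let $y=p/\eta=g+R^Tb/\eta$. Then
$$\dot y=\eta\,y\times Ay+R^T\frac{d}{dt}\left(\frac b\eta\right),\qquad y(0)=n.$$
By the bounds on $\eta$ and $b$ and the Cauchy–Schwarz inequality,
$$|f(y)-f(n)|\le\int_0^t\left(\frac{|\dot b|}{\eta}+\frac{\rho|b|}{\eta^2}+\frac{|b|\,|\dot\eta+\rho|}{\eta^2}\right)\le\frac{2\sqrt P}{\rho\sqrt s}+\frac{8\sqrt P}{\rho\sqrt s}+\frac{\sqrt{2P}}{\rho^{5/4}s}.$$
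Since $\rho^{-1/4}\le\sqrt s$ and $|y-g|\le2\sqrt P/(\rho\sqrt s)$, inequality (10) follows. $\square$

For upper bounds, we retime motions that are nearly torque-free; compare [12]. Let $S(\sigma)$ be a smooth path in $SO(3)$ with $S'=S[\Omega]_\times$, and call $m=SJ\Omega$ its momentum. The path is *free* if $m\equiv e$, that is, if $\Omega=AS^Te$.

**Lemma 2.** *Let $S:[0,L]\to SO(3)$ join $R_0$ to $I$. Set $D=L-\rho/2$, and suppose that $6|D|\le\rho$, $m(0)=e$, and $\rho|m-e|+\rho^2|m'|\le\varepsilon$. Then there is a recovery of duration 1 with*
$$|\dot d-6D(1-2t)e|\le4\varepsilon.$$
*In particular, $\sqrt X\le\sqrt{12}\,|D|+4\varepsilon$ and $|\tau|\le\rho+6|D|+4\varepsilon$.*

*Proof.* Take $R(t)=S(\sigma(t))$ with $\sigma=\rho(t-t^2/2)+D(3t^2-2t^3)$. Then $h=\dot\sigma m$ has the required end values, $0\le\dot\sigma\le2\rho$, and $|\ddot\sigma|\le2\rho$. The claim follows from
$$\dot d=6D(1-2t)e+\ddot\sigma(m-e)+\dot\sigma^2m'.\qquad\square$$

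Next, suppose that $a_1>a_2>a_3$. The separatrix consists of two great circles through $\pm c_2$, with unit normals
$$\nu_\pm=\frac{\sqrt{a_1-a_2}\,c_1\pm\sqrt{a_2-a_3}\,c_3}{\sqrt{a_1-a_3}}.$$
The angle $\alpha\in(0,\pi)$ between these normals satisfies
$$\cos\alpha=\frac{a_1-2a_2+a_3}{a_1-a_3}. \tag{11}$$
On these circles, the equation $x'=x\times Ax$ gives
$$x_2'=\pm\sqrt{(a_1-a_2)(a_2-a_3)}\,(1-x_2^2),\qquad x_2=c_2\cdot x,$$
with opposite signs on the two circles. One circle therefore carries $x$ from $c_2$ to $-c_2$, and the other carries it back. The convergence at both ends is exponential. These motions underlie the tennis-racket effect [14].

On the circle with normal $\nu$, we have $x\cdot Ax=a_2$ and $\nu\cdot(x\times Ax)=0$. Hence $Ax=a_2x+(\nu\cdot Ax)\nu$. It follows by differentiation that the free paths with $x=S^Te$ on this circle are
$$S(\sigma)=\mathrm{Rot}(e,a_2\sigma)\,S_0\,\mathrm{Rot}(\nu,\chi(\sigma)),\qquad \chi'=\nu\cdot Ax, \tag{12}$$
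with $S_0$ constant. A complete flip changes $\chi$ by $\pm\pi$.

Let $n$ and $e$ lie on the separatrix. A *route* is a finite chain of arcs from $n$ to $e$ that follows the flow, changes arcs only at $\pm c_2$, and visits one of these two points. A route always exists. If its $j$th arc has normal $\nu_j$ and changes $\chi$ by $\chi_j$, then $R_0\prod_j\mathrm{Rot}(\nu_j,\chi_j)$ fixes $e$. We write this product as $\mathrm{Rot}(e,\beta)$. The angle $\beta$ contains a geometric phase of the kind studied in [15].

**Lemma 3.** *For a fixed route and large $\rho$, there is a path that satisfies the hypotheses of Lemma 2, with*
$$|D|=a_2^{-1}\operatorname{dist}\left(\beta+\tfrac12a_2\rho,\ 2\pi\mathbb Z\right)$$
*and $\varepsilon\to0$ as $\rho\to\infty$. The rate depends only on $J$ and the route.*

*Proof.* Choose $L$ nearest to $\rho/2$ such that $a_2L+\beta\in2\pi\mathbb Z$. Let the route have $N$ arcs, and set $K=\rho/(8N)$. Cut off each infinite tail of each function $\chi$ smoothly between parameter distances $K$ and $K+1$ from a fixed point of its arc, so that $\chi$ reaches its limit exactly. The change is exponentially small in $K$ in the $C^2$ norm.

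The truncated arcs have total parameter length at most $\rho/4+C<L$. Concatenate them in the form (12), and fill the remaining length with steady rotation at a visit to $\pm c_2$. The resulting path starts at $R_0$, has $m(0)=e$, and ends at $\mathrm{Rot}(e,a_2L+\beta)=I$. Each piece is exponentially close in $C^2$ to a free path. Thus $m-e$ and $m'$ are exponentially small in $\rho$. $\square$

### C. Optimality Analysis

**Theorem 1.** *Fix $J$ and a unit vector $u$, and consider coaxial tumbles about $u$.*

**(a)** *Let $u$ be a principal axis of largest or smallest moment. There is $w_0=w_0(J)$ such that, for $wT>w_0$ and every $\theta_0$, we have $\Lambda^\star=\Lambda_{\rm ax}$, and the maneuvers (7) are the only optimal recoveries. This holds for all $w>0$ if $J_u$ is a repeated eigenvalue, or if the other two moments are equal and larger than $J_u$.*

**(b)** *Let the three moments be distinct and let $u$ be the intermediate axis. Let $\mathcal G$ be the closure of $2\alpha\mathbb Z+2\pi\mathbb Z$, with $\alpha$ given by (11). As $wT\to\infty$, uniformly in $\theta_0$,*
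$$\Lambda^\star\le J_u^2\left(\frac{w^2}{T}+\frac{12\operatorname{dist}(\Delta,\mathcal G)^2+o(1)}{T^3}\right). \tag{13}$$
*Consequently, for large $wT$, no fixed-axis recovery is optimal when $|\Delta|\ge2\pi/3$. If $\alpha/\pi$ is irrational, the distance in (13) is zero for every $\Delta$.*

**(c)** *Let $u$ not be a principal axis. Every fixed-axis recovery satisfies*
$$\Lambda\ge\tfrac23\,|Ju|\,|u\times Ju|\,w^3, \tag{14}$$
*and the ratio of this bound to $\Lambda^\star$ tends to infinity as $wT\to\infty$, uniformly in $\theta_0$.*

*Proof.* In (a) and (b), we have $n=e=u$ and $\rho=J_uw$. Write $a=1/J_u$.

*Part (a), simple extreme eigenvalue.* Let $M=12\pi^2J_u^2$. A recovery with $X>M$ is worse than (7), so assume $X\le M$. Decompose $h=\eta u+b$ with $b\perp u$. Then
$$X=X_\parallel+P,\qquad X_\parallel=\|\dot\eta+\rho\|^2,\qquad P=\|\dot b\|^2.$$
We show that the transverse effort $P$ can change the final angle by at most $CP/\rho$.

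The matrix $A-aI$ is semidefinite, with kernel spanned by $u$. Therefore, $|x^T(A-aI)x|^{1/2}$ is a seminorm equivalent to $|u\times x|$, and a multiple of it is an invariant. For large $\rho$, Lemma 1 shows that $z=|u\times g|$ satisfies
$$z\le C\sqrt P\,\min\left\{s^{3/2},\ \frac1{\rho\sqrt s}\right\}\le C\sqrt P\,\rho^{-3/4}. \tag{15}$$
Since $g(0)=u$ and $P\le M$, continuity gives $u\cdot g>0$ throughout, for large $\rho$. Hence $|g-u|\le\sqrt2\,z$.

Let $(q_0,q_v)$ be the continuous unit quaternion of $R$ that starts at $(\cos\frac{\theta_0}2,u\sin\frac{\theta_0}2)$, and set $q_u=u\cdot q_v$. Then
$$u+g=2\left(q_0^2u+q_0\,u\times q_v+q_uq_v\right),\qquad 1+u\cdot g=2(q_0^2+q_u^2).$$
The twist angle $\psi=2\arg(q_0+iq_u)$ therefore has a continuous branch with $\psi(0)=\theta_0$ and $\psi(1)\in2\pi\mathbb Z$. The kinematic equations $\dot q_0=-\frac12q_v\cdot\omega$ and $\dot q_v=\frac12(q_0\omega+q_v\times\omega)$ give
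$$\dot\psi=\frac{\omega\cdot(u+g)}{1+u\cdot g}.$$
Substitute $\omega=A(\eta g+R^Tb)$. Using $(A-aI)u=0$ and $R^Tb\perp g$, we obtain
$$(1+u\cdot g)(\dot\psi-a\eta)=\eta\,g^T(A-aI)g+(R^Tb)\cdot\left[a(u-g)+(A-aI)g\right].$$
By (15), the bounds on $\eta$ in Lemma 1, and $|b|\le\sqrt{Ps}$,
$$|\dot\psi-a\eta|\le C\left(|\eta|z^2+|b|z\right)\le\frac{CP}{\rho}. \tag{16}$$

Integrating (16) and using (5) and (6) yields $|\Delta|\le a\sqrt{X_\parallel/12}+CP/\rho$. Since $|\Delta|\le\pi$, it follows that
$$X\ge12J_u^2\Delta^2+\left(1-\frac C\rho\right)P. \tag{17}$$
For large $\rho$, this proves $\Lambda\ge\Lambda_{\rm ax}$. Equality forces $P=0$, so $b=0$ and $g=u$. The recovery is then fixed-axis and must be (7).

*Part (a), axisymmetric cases, all $w>0$.* Write $A=a_\perp I+\kappa cc^T$, where $c$ is the symmetry axis. The cases to consider are $u\perp c$, and $u=c$ with $\kappa>0$. The first includes the spherical body, with $\kappa=0$.

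We use the classical splitting of the motion of a symmetric top. Set
$$\chi(t)=\kappa\int_0^tc\cdot p,\qquad Q=R\,\mathrm{Rot}(c,-\chi),\qquad \tilde p=Q^Th.$$
Then $\dot Q=Q[a_\perp\tilde p]_\times$, so $\dot{\tilde p}=Q^T\dot h$. Thus $\tilde d=\tilde p-\rho su$ belongs to $H_0^1$, and $\|\dot{\tilde d}\|^2=X$.

Let $\bar Q(t)=\mathrm{Rot}\left(u,\theta_0+a_\perp\rho(t-t^2/2)\right)$. The path $Q\bar Q^T$ starts at $I$ and has body angular velocity $a_\perp\bar Q\tilde d$. Therefore, the rotation angle $\Phi\in[0,\pi]$ of its endpoint satisfies
$$\Phi\le a_\perp\int_0^1|\tilde d|. \tag{18}$$

If $u\perp c$, then $a=a_\perp$, and the endpoint is $\mathrm{Rot}(c,-\chi(1))\,\mathrm{Rot}(u,-\Delta)$. Hence $\cos\frac\Phi2=|\cos\frac{\chi(1)}2|\cos\frac\Delta2$, which gives $|\Delta|\le\Phi$.

If $u=c$, then $a=a_\perp+\kappa$, and the endpoint is $\mathrm{Rot}(u,-\Delta-\kappa\int_0^1u\cdot\tilde d)$. Hence $|\Delta|\le\Phi+\kappa|\int_0^1u\cdot\tilde d|$.

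In both cases, (5) and (18) give
$$|\Delta|\le a\int_0^1|\tilde d|\le a\sqrt{X/12},$$
that is, $\Lambda\ge\Lambda_{\rm ax}$.

Equality forces $\tilde d=t(1-t)k$. If $u=c$, it also forces $|u\cdot k|=|k|$. If $u\perp c$, it forces equality in (18). Then $Q\bar Q^T$ traces a shortest geodesic, so $\bar Q(t)k$ is constant. Since $w>0$, the vector $k$ is again parallel to $u$. In either case, the recovery is fixed-axis and must be (7).

*Part (b).* Use a route that makes $k\ge1$ round trips from $u$ to $-u$ and back. Each trip contributes the product of the half-turns about $\nu_+$ and $\nu_-$, always in the same order. This product is a rotation about $u$ by $\pm2\alpha$, so $\beta=\theta_0\pm2k\alpha$. Lemmas 2 and 3 give, for each fixed $k$,
$$X\le12J_u^2\operatorname{dist}(\Delta\pm2k\alpha,\ 2\pi\mathbb Z)^2+o(1),$$
uniformly in $\theta_0$. Modulo $2\pi$, finitely many positive multiples of $2\alpha$ approximate all of $\mathcal G$ to any prescribed accuracy. This proves (13).

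Because $0<2\alpha<2\pi$, the group $\mathcal G$ is either $\mathbb R$ or $(2\pi/N)\mathbb Z$ with $N\ge2$. Hence $\operatorname{dist}(\Delta,\mathcal G)\le\pi/2$, and comparison with (8) gives the remaining claims.

*Part (c).* A fixed-axis motion has torque $\ddot\theta\,Ju+\dot\theta^2\,u\times Ju$. The two terms are orthogonal, so
$$|\tau|^2\ge2\,|Ju|\,|u\times Ju|\,\dot\theta^2|\ddot\theta|.$$
Integration gives (14), whereas $\Lambda^\star=O(w^2)$ by (4). $\square$

The selection rule in [1], [2] also penalizes the attitude error during the maneuver. Estimate (16) covers such penalties.

**Corollary 1.** *Let $J_u$ be a simple largest or smallest eigenvalue of $J$. Let $\ell:[0,\pi]\to\mathbb R$ be Lipschitz and nondecreasing, and set*
$$\Gamma=\Lambda+\int_0^T\ell(\Theta(t))\,dt,$$
*where $\Theta\in[0,\pi]$ is the rotation angle of $R$. For coaxial tumbles about $u$ with $w$ above a threshold that depends on $J$, $T$, and $\ell$, every recovery that is not fixed-axis has strictly larger $\Gamma$ than some fixed-axis recovery.*

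*Proof.* Rescale to $T=1$, and increase $M$ by $\ell(\pi)-\ell(0)$. If $X>M$, then (7) has smaller $\Gamma$. Otherwise, (16) holds for large $\rho$, and $P>0$.

Set $\epsilon=\int_0^1(\dot\psi-a\eta)$ and
$$\theta(t)=\theta_0+a\int_0^t\eta+\epsilon(3t^2-2t^3).$$
This defines a fixed-axis recovery with $|\theta-\psi|\le CP/\rho$. Its effort in excess of $\rho^2$ is at most
$$\left(\sqrt{X_\parallel}+\sqrt{12}\,J_u|\epsilon|\right)^2\le X_\parallel+CP/\rho.$$
Also, $\cos\frac\Theta2=|q_0|\le|\cos\frac\psi2|$, so $\Theta\ge\operatorname{dist}(\psi,2\pi\mathbb Z)$. The replacement therefore lowers $\Gamma$ by at least $(1-C/\rho)P$, which is positive for large $\rho$. $\square$

### D. Arbitrary Tumbles

We now drop the coaxial assumption. Call $(R_0,e)$ *matched* if $n=R_0^Te$ and $e$ lie on the same polhode. The matched pairs form a set of measure zero.

**Theorem 2.** *Fix $J$, $R_0$, and $e$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $\rho T$,*
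$$0\le\Lambda^\star-\frac{\rho^2}{T}\le\frac{C_2}{T^3}\qquad\text{if }(R_0,e)\text{ is matched}, \tag{19}$$
$$C_1\left(\frac\rho T\right)^{3/2}\le\Lambda^\star-\frac{\rho^2}{T}\le C_2\left(\frac\rho T\right)^{3/2}\qquad\text{otherwise}. \tag{20}$$
*In the matched case, there is also a recovery with $|\tau|\le\rho/T+C_2/T^2$.*

*Proof.* *Unmatched tumbles.* The upper bound is (4). For the lower bound, we first find an invariant with $f(n)\ne f(e)$. Up to a constant factor, we choose it as follows.

- If $J$ is a multiple of $I$, take $f(x)=(n-e)\cdot x$.
- If $n^TAn\ne e^TAe$, take $f(x)=(x^TAx)^{1/2}$.
- Otherwise, $n$ and $e$ lie on opposite components of a level $\lambda\ne a_2$. If $\lambda>a_2$, take
$$f(x)=\operatorname{sgn}(c_1\cdot x)\,\frac{\max\{x^T(A-a_2I)x,\ 0\}}{|x|},\qquad f(0)=0.$$
This function vanishes on $c_1\cdot x=0$, is Lipschitz, and is conserved. If $\lambda<a_2$, use $c_3$ and $a_2I-A$ instead.

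Apply Lemma 1 with $\eta=\rho s$ and $b=d$, so that $P=X$. Adding (9) and (10) at $s=\rho^{-1/2}$ gives
$$|f(n)-f(e)|\le(a_1+14)\sqrt X\,\rho^{-3/4},$$
which proves (20).

*Matched tumbles.* It suffices to construct a path for Lemma 2 with $D$ and $\varepsilon$ bounded as $\rho\to\infty$. If the polhode is a point, then $e$ is a principal direction and $R_0$ is a rotation about $e$, so a steady rotation works. If the polhode is the separatrix, Lemma 3 applies.

In the two remaining cases, let $c$ be the principal axis encircled by the polhode, with $Ac=a_cc$. Complete it to a right-handed principal basis $(r_1,r_2,c)$, and fix $E\in SO(3)$ with $Ec=e$. Introduce Euler angles by
$$S=\mathrm{Rot}(e,\varphi)\,E\,\mathrm{Rot}(r_2,-\vartheta)\,\mathrm{Rot}(c,-\chi).$$
Set $r=\mathrm{Rot}(c,\chi)r_1$ and $B(\chi)=r^TAr>0$. Then
$$x=S^Te=r\sin\vartheta+c\cos\vartheta,\qquad \Omega=\varphi'x-\vartheta'\,c\times r-\chi'c.$$
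The free paths, for which $\Omega=Ax$, satisfy
$$\varphi'=B,\qquad \chi'=(B-a_c)\cos\vartheta,\qquad \cos^2\vartheta=\frac{\lambda-B}{a_c-B}, \tag{21}$$
with $\lambda=x^TAx$ constant. Below, let $\zeta(v)=v^2(1-v)^2$.

Suppose that the polhode is a closed curve at a level $\lambda_0$ that is not an eigenvalue. Choose the sign of $c$ so that $\chi'>0$ on it. For $\lambda$ near $\lambda_0$, equations (21) define a smooth branch $\vartheta(\chi,\lambda)$, and
$$\frac{d\sigma}{d\chi}=\frac1W,\qquad \frac{d\varphi}{d\chi}=\frac BW,\qquad W=\sqrt{(\lambda-B)(a_c-B)}. \tag{22}$$
Let $\chi_0$ be an azimuth of $n$. Choose an azimuth $\chi_1$ of $e$ such that the free path from $\chi_0$ to $\chi_1$ has parameter length $\rho/2+O(1)$. Then $\chi_1-\chi_0$ is comparable to $\rho$.

Starting from $R_0$, integrate (22) with $\vartheta=\vartheta(\chi,\lambda)$ and the slowly varying level
$$\lambda=\lambda_0+\frac k\rho\,\zeta\!\left(\frac{\chi-\chi_0}{\chi_1-\chi_0}\right).$$
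At the endpoint, $S^Te=e$, so only the angle $\varphi$ remains to be matched. The derivative
$$\partial_\lambda\frac BW=-\frac{B(a_c-B)}{2W^3}$$
has a fixed sign and is bounded away from zero near $\lambda_0$. Hence the derivative of the final value of $\varphi$ with respect to $k$ is bounded away from zero, uniformly for large $\rho$ and small $|k|/\rho$. Some $k=O(1)$ therefore makes the endpoint equal to $I$.

For this $k$, we still have $L=\rho/2+O(1)$. Moreover,
$$\Omega-Ax=-(\partial_\lambda\vartheta)\,\lambda'\,c\times r,$$
where $\lambda'(0)=0$ and both $\lambda'$ and $\lambda''$ are $O(\rho^{-2})$. Thus $m(0)=e$, and both $m-e$ and $m'$ are $O(\rho^{-2})$, as required.

Last, suppose that the polhode is the equator of an axisymmetric body. Now $B$ is constant and differs from $a_c$. Use the first two equations of (21) with $\cos\vartheta=(k/L)\zeta(\sigma/L)$. Choose $L=\rho/2+O(1)$ to match the final $\varphi$, and then $k=O(1)$ to match the final $\chi$. Here $\Omega-Ax=-\vartheta'\,c\times r$, and the same estimates hold. $\square$

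## IV. Minimum-Time Recovery and Discussion

### A. Minimum-Time Recovery

Let $T^\star$ be the infimum of the durations of recoveries with $|\tau|\le\bar\tau$. The dichotomy of Theorem 2 carries over to $T^\star$, but the exact optimality of Theorem 1(a) does not.

**Theorem 3.** *Fix $\bar\tau>0$.*

**(a)** *Fix $J$, $R_0$, and $e$. There are constants $C_1,C_2>0$ such that, for large $\rho$, the excess time $T^\star-\rho/\bar\tau$ lies in $[0,C_2/\rho]$ if $(R_0,e)$ is matched, and in $[C_1,C_2]$ otherwise.*

**(b)** *Let $J$ be a multiple of $I$. There are coaxial tumbles with arbitrarily large spin rate for which some recovery is faster than every fixed-axis recovery.*

*Proof.* (a) By (2), every recovery has duration $T\ge\rho/\bar\tau$. In the matched case, take $T=\rho/\bar\tau+C_2/\rho$, with $C_2$ from Theorem 2. Then $\rho/T+C_2/T^2\le\bar\tau$, so the recovery given by that theorem is admissible.

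In the unmatched case, braking followed by a rest-to-rest rotation gives the upper bound. For the lower bound, we may assume $T\le2\rho/\bar\tau$. Then (20) yields
$$C^{-1}\le\Lambda-\frac{\rho^2}T\le\bar\tau^2T-\frac{\rho^2}T\le2\bar\tau^2\left(T-\frac\rho{\bar\tau}\right).$$

(b) For a spherical body, the unit quaternion has covariant acceleration of norm $|\dot\omega|/2$. Rescale time so that this norm is bounded by 1. We construct the motion in reversed time, starting from rest at the quaternion $1$, on a great two-sphere. Its equator is $\cos x+u\sin x$, where $x$ is the longitude. A state on the equator with velocity tangent to it is coaxial.

Fix an integer $j\ge1$. Take $x_1$ slightly larger than $j\pi$, and set $t_1=\sqrt{2x_1}$. For a function $y$ on $[0,x_1]$, define
$$G=\int_0^{x_1}(y^2-y'^2)\,dx,\qquad K=\int_0^{x_1}\left(t_1-\sqrt{2x}\right)(2x)^{3/2}(y''+y)^2\,dx.$$
Take $y=\sin(j\pi x/x_1)$, and let $\delta=1-(j\pi/x_1)^2$. Then $G=\delta x_1/2$ and $K=O(\delta^2)$. We can therefore fix $x_1$ so that $G>K$.

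We next make $y$ vanish near $x_1$. Multiply it by $\xi\left(\log(x_1-x)/\log r\right)$, where $\xi$ is smooth, equals 1 on $(-\infty,1]$, and equals 0 on $[2,\infty)$. On the transition region $r^2<x_1-x<r$, the new first derivative is bounded and
$$|y''|\le C+\frac{C}{(x_1-x)|\log r|}.$$
The weight in $K$ is $O(x_1-x)$, so $G$ and $K$ change by $o(1)$ as $r\to0$. Fix $r$ so that $G>K$ still holds, and extend $y$ by zero.

Consider the curve with latitude $\epsilon y(x)$. Its geodesic curvature is $\kappa=\epsilon(y''+y)+O(\epsilon^3)$. Beyond the support of $y$, its longitude exceeds its arc length by $\epsilon^2G/2+o(\epsilon^2)$.

Traverse this curve from rest with full acceleration, so that the speed satisfies $\dot v=(1-v^4\kappa^2)^{1/2}$. Then
$$\dot v=1-\tfrac12\epsilon^2t^4(y''+y)^2\big|_{x=t^2/2}+o(\epsilon^2).$$
At time $t_1$, the motion is back on the equator. It has covered the length $x_1-\epsilon^2K/2+o(\epsilon^2)$ and has speed $t_1-O(\epsilon^2)$.

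Fix $T\in(t_1,2t_1)$ with $2T(T-t_1)<\pi/2$. Continue to accelerate until $v=2t_1-t$, which takes time $O(\epsilon^2)$, and follow that line until time $T$. The final speed is $v_0=2t_1-T$, and the final longitude is
$$x_\epsilon=\bar x+\tfrac12\epsilon^2(G-K)+o(\epsilon^2),\qquad \bar x=\int_0^T\min\{t,\ 2t_1-t\}\,dt.$$
For small $\epsilon>0$, we have $\bar x<x_\epsilon<\bar x+\pi/2$.

By contrast, an equatorial motion from rest to velocity $v_0$ in time $T$ satisfies
$$t-2(T-t_1)\le\dot x\le\min\{t,\ 2t_1-t\}.$$
Its displacement lies in $(\bar x-\pi/2,\bar x]$, which contains no number congruent to $x_\epsilon$ modulo $\pi$. It therefore cannot reach the constructed state from either quaternion $\pm1$. Shorter durations are also excluded, since a motion can be extended by waiting at rest. Reversing time proves the claim, and $v_0\to\infty$ as $j\to\infty$. $\square$

### B. Discussion

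The optimal maneuver (7) is generated by an axis–angle law with scheduled gains,
$$\tau=-J_u\left[\frac{\dot\theta}{T-t}+\frac{6\Delta(t)}{(T-t)^2}\right]u,$$
where $\Delta(t)$ is $\theta+\frac12(T-t)\dot\theta$ reduced to $[-\pi,\pi]$. Along (7), we have $\Delta(t)=\Delta(0)(1-t/T)^3$, so the initial decision is never reversed. Under the hypotheses of Theorem 1(a), optimal direction selection thus amounts to rounding the predicted stopping angle to the nearest full turn. The maneuver remains optimal under any Euclidean torque bound of at least $J_u(w/T+6|\Delta|/T^2)$.

The laws in [1] use scalar gains and cancel $\omega\times J\omega$, so they keep a coaxial tumble on its axis. For a nonprincipal axis, the argument for (14) shows that stopping the spin in this way costs at least a constant times $w^3$, whatever the gains, the proportional function, and the direction rule. The optimum is of order $w^2$. At high spin, abandoning the fixed axis therefore saves an unbounded factor that tuning cannot recover.

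## V. Conclusion

We proved that fixed-axis recovery has least effort for all sufficiently fast coaxial tumbles exactly when the axis has largest or smallest moment of inertia. For arbitrary fast tumbles, we showed that a polhode condition decides between a bounded excess effort and one of order $(\rho/T)^{3/2}$. The same condition decides whether the excess time vanishes under a Euclidean torque bound.

Three questions remain open here. We did not compute the smallest threshold $w_0(J)$, apart from the axisymmetric cases in which no threshold is needed. We did not prove that (13) is sharp when $\alpha/\pi$ is rational. Last, (20) gives the growth order of the excess effort but not a limiting coefficient.
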